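# Learning Smallest Interpretable Models by Filling in Shapes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ordyniak, Paesani, Rychlicki, and Szeider proved that learning a smallest decision set, decision list, decision tree, or binary decision diagram, or a smallest ensemble of these, is fixed-parameter tractable. The parameters are the model size $s$ and the largest number $\delta$ of features on which two examples of different classes disagree. We give one short branching argument that covers all eight problems. We also recover all of their running times. For binary decision diagrams and their ensembles, the dependence on the parameters drops from $\delta^s2^{O(s^2)}$ to $\delta^s2^{O(s\log s)}$. For decision lists, it drops from $(\delta+s+1)^s$ to $(\delta+1)^s$.

## 1. Introduction

Decision sets (DSs), decision lists (DLs), decision trees (DTs), and binary decision diagrams (BDDs) are easy to interpret as long as they are small, but finding a smallest one that fits given data is NP-hard. The main result of Ordyniak, Paesani, Rychlicki, and Szeider [4] is that this task is fixed-parameter tractable parameterized by $s+\delta$, for single models and for majority ensembles.

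Their proof has two branches. For DSs, DLs, and DTs, it annotates models with examples and develops an extension relation and an extension algorithm for each type. For BDDs and their ensembles, it uses partial diagrams, support sets, an exchange argument about "useful" sets of features, and a lemma on branching sets from [5].

We show that tractability needs none of these notions. After complementing some features, every example has at most $2\delta$ ones. We guess the *shape* of the model, meaning everything except the features it tests, and let every test whose feature is still unknown read 0. If an example is now misclassified, then some unknown test should have read 1 on it. This leaves at most $s$ choices for the test and $2\delta$ choices for its feature. The argument never looks at how the model combines its tests, so BDDs and ensembles need no separate treatment.

**Theorem 1.** *For each of the types DS, DL, DT, and BDD, finding a model or an ensemble of size at most $s$ that fits a set $E$ of examples is fixed-parameter tractable parameterized by $s+\delta$. It can be done in time $O(B\,|E|s)$, with $B$ as in Table 1.*

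| | single, [4] | single, here | ensemble, [4] | ensemble, here |
|---|---|---|---|---|
| DS | $\delta^s$ | $\delta^s$ | $(2+s\delta)^s$ | $(s\delta)^s$ |
| DL | $(\delta+s+1)^s$ | $(\delta+1)^s$ | $(1+s+s\delta)^s$ | $(s\delta)^s$ |
| DT | $(\delta(s+1))^s$ | $\delta^s s!$ | $(2+2s\delta)^s$ | $\delta^s s!$ |
| BDD | $\delta^s2^{O(s^2)}$ | $\delta^s2^{O(s\log s)}$ | $\delta^s2^{O(s^2)}$ | $\delta^s2^{O(s\log s)}$ |

*Table 1: The factor $B$ in the running time. No entry exceeds its counterpart from [4].*

Section 4 contains the entire proof of fixed-parameter tractability and gives the last row of the table. Sections 5 and 6 serve only to obtain the sharper bounds in the other rows. No result from the literature is used in the proofs.

## 2. Related Work

**Decision Trees.** Ordyniak and Szeider [5] introduced the parameter $\delta$ and proved tractability for DTs. The fact that all examples lie within distance $2\delta$ of one assignment already underlies their branching sets. Eiben et al. [2] extended the result to unbounded domains. Komusiewicz et al. [3] obtained faster algorithms, also for tree ensembles, with their witness trees. Section 6 uses their branching rule, in the form given in [4], and only shortens its analysis.

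**Decision Sets and Lists.** The closest work is [4], from which we take the idea of growing a term so that it keeps applying to a fixed example. For a single DS, our procedure is essentially theirs. For a single DL, we combine this idea with the greedy covering of Rivest [6], which removes the need to guess the positions of rules.

**Irrelevant Attributes.** Reading undiscovered attributes as 0 and discovering them from mistakes is a familiar idea in online learning with many irrelevant attributes; see Blum, Hellerstein, and Littlestone [1]. Section 4 applies it to the individual tests of a fixed shape.

## 3. Preliminaries

We follow the definitions of [4].

**Classification Instances.** A *classification instance* (CI) $C=(E,F,\mu)$ consists of examples $E$, features $F$, and classes $\mu:E\to\{0,1\}$. Each example $e$ has a value $e(f)\in\{0,1\}$ for each $f\in F$. We write $\delta(e,e')$ for the set of features on which $e$ and $e'$ differ, and $\delta$ for the maximum of $|\delta(e,e')|$ over pairs with $\mu(e)\ne\mu(e')$. We assume that both classes occur and that $\delta\ge1$, since otherwise the problems are trivial.

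**Decision Sets and Lists.** A *term* is a set of literals $(f=z)$ with $f\in F$ and $z\in\{0,1\}$. It *applies* to the examples that satisfy all its literals.

A DS consists of a set of terms and a default class $b$. It outputs $1-b$ if some term applies and $b$ otherwise. Its size is the total number of literals plus one.

A DL is a sequence of *rules* $(t,c)$, where $t$ is a term and $c$ a class. It outputs the class of the first rule whose term applies, and is undefined if there is none. Its size is the total number of literals plus the number of rules.

**Decision Trees and Diagrams.** A DT is a rooted binary tree with leaves labeled by classes. A BDD is a rooted acyclic digraph with two sinks, labeled 0 and 1. In both, every inner node carries a feature $f$ and has a 0-successor and a 1-successor. An example $e$ starts at the root, repeatedly moves to the $e(f)$-successor, and receives the label at which it ends. The size of a DT is its number of leaves, and the size of a BDD is its number of nodes.

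**Ensembles.** An *ensemble* is a collection of models of one type. As in the algorithms of [4], members are not forced to be distinct. It outputs the class chosen by more than half of its members, and is undefined if there is none. Its size is the sum of their sizes. An empty DL casts no vote and can be dropped from a solution, so we only search for ensembles whose members have positive size.

**Considered Problems.** A model or ensemble *misclassifies* $e$ if its output on $e$ is undefined or differs from $\mu(e)$. It *fits* $C$ if it misclassifies no example. Let $\Gamma\in\{\mathrm{DS},\mathrm{DL},\mathrm{DT},\mathrm{BDD}\}$.

> **$\Gamma$-MMS** (respectively **$\Gamma$-MEMS**)
> *Instance:* A CI $C$ and an integer $s\geq 1$.
> *Task:* Output a model (respectively an ensemble) of type $\Gamma$ and size at most $s$ that fits $C$, or determine that there is none.

A smallest solution is found by trying $s=1,2,\dots$ As in [4], running times exclude the polynomial preprocessing that reads the input and lists the sets $\delta(e,e')$.

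## 4. The Framework

In this section we treat all eight problems together, and "model" also covers ensembles. We first make the examples sparse.

**Observation 2.** *We may assume that every example has value 1 on at most $2\delta$ features.*

*Proof.* Fix a 0-example $e_0$ and a 1-example $e_1$. Every 1-example is within Hamming distance $\delta$ of $e_0$. Every 0-example is within distance $\delta$ of $e_1$, hence within $2\delta$ of $e_0$. Now complement, in all examples, the features on which $e_0$ is 1. Models translate between the two instances without change of size, by negating literals or swapping successors. □

Erasing the feature from every literal or inner node of a model leaves its *shape* $S$. A literal $(f=z)$ keeps its value $z$, and the shape keeps the size of the model. We call the erased places *slots* and number them $1,\dots,k$. A shape of size at most $s$ has $k\le s$ slots.

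Let $\bot$ be a dummy feature with $e(\bot)=0$ for all $e\in E$. A *filling* is a map $\varphi:\{1,\dots,k\}\to F\cup\{\bot\}$, and $S[\varphi]$ is the model with $\varphi(i)$ written into slot $i$. The search relies on one evident property.

> **(P)** For a fixed shape $S$, the output of $S[\varphi]$ on $e$ is determined by the bits $e(\varphi(1)),\dots,e(\varphi(k))$.

**Algorithm 1:** Filling a shape $S$. Initially $\varphi(i)=\bot$ for all $i$.

```
1: function FILL(φ)
2:     if S[φ] fits C then return φ
3:     e ← any example misclassified by S[φ]
4:     for each slot i with φ(i) = ⊥ and each f with e(f) = 1 do
5:         ψ ← FILL(φ with φ(i) changed to f)
6:         if ψ ≠ nil then return ψ
7:     return nil
```

**Lemma 3.** *Let $S$ be a shape of size at most $s$ with $k$ slots. In time $O((2\delta)^k k!\,|E|s)$, Algorithm 1 finds a filling $\varphi$ such that $S[\varphi]$ fits $C$, or determines that there is none.*

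*Proof.* Any returned filling has passed the test in Line 2. Conversely, suppose that $S[\varphi^*]$ fits $C$. Call $\varphi$ *good* if $\varphi(i)\in\{\bot,\varphi^*(i)\}$ for all $i$. The initial filling is good.

Let $\varphi$ be good, and suppose that $S[\varphi]$ misclassifies $e$. Since $S[\varphi^*]$ does not, (P) gives a slot $i$ with $e(\varphi(i))\ne e(\varphi^*(i))$. As $\varphi$ is good, this forces $\varphi(i)=\bot$, and hence $e(\varphi^*(i))=1$. So the pair $(i,\varphi^*(i))$ is among the choices in Line 4, and it yields a good filling with one $\bot$ fewer. By induction on the number of slots holding $\bot$, no call on a good filling returns `nil`.

By Observation 2, a call at depth $j$ makes at most $2\delta(k-j)$ further calls. The total number of calls is therefore at most
$$\sum_{j=0}^k(2\delta)^j\frac{k!}{(k-j)!}\le 3\,(2\delta)^k k!.$$
Each call evaluates one model on all examples, in time $O(|E|s)$. □

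The returned filling may still use $\bot$, but this does no harm.

**Observation 4.** *In time polynomial in $s$, the feature $\bot$ can be removed from $S[\varphi]$ without increasing the size or changing the output on any example.*

*Proof.* In a DS or DL, delete every term or rule containing $(\bot=1)$ and every literal $(\bot=0)$, and merge repeated elements of sets. In a DT or BDD, bypass every node carrying $\bot$ in favor of its 0-successor. Also bypass nodes whose two successors coincide, and discard unreachable nodes other than the sinks of a BDD. In an ensemble, do this for each member. □

**Theorem 5.** *For every $\Gamma\in\{\mathrm{DS},\mathrm{DL},\mathrm{DT},\mathrm{BDD}\}$, both $\Gamma$-MMS and $\Gamma$-MEMS can be solved in time $O(\delta^s2^{O(s\log s)}|E|s)$. In particular, they are fixed-parameter tractable parameterized by $s+\delta$.*

*Proof.* A shape of size at most $s$ has $O(s)$ members, terms, literals, nodes, and arcs, so it can be written with $O(s\log s)$ bits. We list all such shapes in time $2^{O(s\log s)}$ and apply Lemma 3 to each. If a solution exists, the search succeeds on its shape. Any success gives a solution by Observation 4. □

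## 5. Decision Sets and Decision Lists

We now prove the bounds in the first two rows of Table 1.

### 5.1. Ensembles

For ensembles it suffices to count the shapes more carefully. We make no attempt to optimize the hidden constant.

**Corollary 6.** *DS-MEMS and DL-MEMS can be solved in time $O((s\delta)^s|E|s)$.*

*Proof.* The order of the literals in a term, and of the terms in a DS, is irrelevant. We therefore run the algorithm of Theorem 5 only on shapes in which these are sorted. Shapes of these two types can be written with $O(s)$ bits, so listing them takes time $2^{O(s)}=O(s^s)$.

View a shape as a sequence of *parts*. A part is either a whole DS, or one rule of a DL with a bit saying whether it ends its list. A shape with $q$ parts and $k$ slots has size $q+k$. A term with $n$ literals has $n+1$ sorted shapes. Hence the generating function that counts parts by their number of slots is
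$$4\prod_{n\ge1}(1-x^n)^{-(n+1)}\quad\text{for DSs},\qquad 4\sum_{n\ge0}(n+1)x^n\quad\text{for DLs}.$$
For DSs, the factor 4 accounts for the default class and the presence of the empty term. For DLs, it accounts for the class and the extra bit.

Both expressions converge for $0\le x<1$. Let $c$ be the value at $x=4/5$. Then at most $c^q(5/4)^k$ shapes have $q$ parts and $k$ slots. Since $k!\,q!\le s!$ whenever $k+q\le s$,
$$\sum_{k+q\le s}c^q\Big(\frac54\Big)^k(2\delta)^k k!\;\le\; s!\sum_{q\ge0}\frac{c^q}{q!}\sum_{k\le s}\Big(\frac{5\delta}2\Big)^k=O\Big(s!\Big(\frac{5\delta}2\Big)^s\Big).$$
This is $O((s\delta)^s)$ by Stirling's formula, because $5/2$ is smaller than Euler's number. Lemma 3 gives the claim. □

### 5.2. Single Models

A single DS or DL can be built by covering the examples one rule at a time. Algorithm 2 maintains the set $R$ of uncovered examples, initially $E$, and an output list, initially empty.

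**Algorithm 2:** Covering an example $w\in R$.

```
1: procedure COVER(w)
2:     t ← ∅
3:     while t applies to some e ∈ R with μ(e) ≠ μ(w) do
4:         take the first such e and guess one of:
5:             (a) add (f = w(f)) to t, for some f ∈ δ(w,e)
6:             (b) call COVER(e)                     [DLs only]
7:     append (t, μ(w)) to the output
8:     remove from R all examples to which t applies
```

**Lemma 7.** *DS-MMS can be solved in time $O(\delta^s|E|s)$, and DL-MMS in time $O((\delta+1)^s|E|s)$.*

*Proof.* For DLs, we call COVER on the first example of $R$ until $R$ is empty. For DSs, we guess the default class $b$ and do the same with the examples of class $1-b$. The *cost* of a run is the number of literals added so far, plus the number of calls (for DLs) or plus one (for DSs). We abort a run when its cost is about to exceed $s$.

When a rule is appended, all uncovered examples to which it applies have its class. So a completed run outputs a model that fits $C$, and its size is at most the cost.

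Conversely, let $M$ be a solution. For a DL, let $r(w)$ be the first rule of $M$ that applies to $w$. For a DS, guess the default class $b$ of $M$, and for $\mu(w)\neq b$ let $r(w)$ be some term of $M$ that applies to $w$. We choose the guesses so that, within COVER$(w)$, all literals of $t$ belong to $r(w)$.

- If $r(w)$ does not apply to $e$, then one of its literals holds for $w$ and fails for $e$. We add it by (a).
- If $r(w)$ applies to $e$, then, as $M$ classifies $e$ correctly, $M$ is a DL and $r(e)$ strictly precedes $r(w)$. We choose (b).

Different calls belong to different rules or terms of $M$. Indeed, when COVER$(e)$ starts, $r(e)$ strictly precedes $r(w)$ for every unfinished call COVER$(w)$. A finished call COVER$(w)$ has removed all examples to which $r(w)$ applies, whereas $e\in R$, so again $r(e)\ne r(w)$. Thus the cost never exceeds the size of $M$, and this run is not aborted.

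Every guess in Line 4 raises the cost by one, so there are at most $2\delta^s$ runs for DSs and $(\delta+1)^s$ for DLs. Every call also raises the cost; for DSs, it adds a literal because the examples of class $b$ stay in $R$. A run therefore has $O(s)$ steps. Each takes time $O(|E|)$ if every call maintains the set of examples to which its term applies. □

## 6. Decision Trees

It remains to prove the third row of Table 1. We analyze the branching rule of [3, 4] by restricting a fixed solution to a set of examples.

For a DT $T$ and a nonempty set $W\subseteq E$, take the union of the paths followed by the examples in $W$, and bypass every node that has only one child in this union. We call the resulting DT $T|W$. It is no larger than $T$, and every $w\in W$ follows in it its old path without the bypassed nodes.

**Lemma 8.** *Suppose that $e\in E$ and $w\in W$ reach the same leaf in $T|W$ but different leaves in $T$. Then $T|(W\cup\{e\})$ arises from $T|W$ by inserting, directly above some node on the path of $e$, a node with a feature $f\in\delta(e,w)$ whose $e(f)$-child is the leaf that $e$ reaches in $T$.*

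*Proof.* Let $v$ be the node of $T$ at which the paths of $e$ and $w$ part. Its feature lies in $\delta(e,w)$. The node $v$ is bypassed in $T|W$, since otherwise $e$ and $w$ would part there too. So the child of $v$ taken by $e$ lies outside the union, and adding $e$ attaches a single path at $v$. Only $v$ and the final leaf of this path survive the bypassing. □

**Corollary 9.** *DT-MMS and DT-MEMS can be solved in time $O(\delta^s s!\,|E|s)$.*

*Proof.* We grow an ensemble, initially empty, in which each leaf stores an example of its class. If the ensemble fits $C$, we output it. Otherwise, provided that its size is below $s$, we take a misclassified example $e$ and branch over the following ways to create a leaf with label $\mu(e)$ that stores $e$.

1. The leaf forms a new tree. For DT-MMS, this is allowed only in the first step.
2. Choose a tree that misclassifies $e$, and let $w$ be the example stored at the leaf that $e$ reaches. Above some node on the path of $e$, insert a node with a feature $f\in\delta(e,w)$ whose $e(f)$-child is the new leaf.

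Any output is a solution. Conversely, fix a solution $\mathcal T$, viewing a single tree as an ensemble with one member. We follow a branch on which the current trees are $T|W_T$ for distinct members $T$ of $\mathcal T$. Here $W_T$ is the set of examples stored in that tree, each at the leaf it reaches.

Suppose that the current ensemble misclassifies $e$. More than half of the members of $\mathcal T$ are correct on $e$. If all of these had current trees that were correct on $e$, those trees would form a current majority. Hence one such member $T$ either has no current tree, or has one that misclassifies $e$. In the first case, option 1 creates $T|\{e\}$. In the second case, $T$ sends $e$ and $w$ to leaves with different labels, so by Lemma 8 option 2 can create $T|(W_T\cup\{e\})$. The size grows by one in each step and never exceeds that of $\mathcal T$, so this branch ends in a solution.

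A root-to-leaf path has at most as many nodes as its tree has leaves. An ensemble of size $i$ therefore has at most $1+\delta i\le\delta(i+1)$ branches. The search tree has at most $\sum_{i\le s}\delta^i i!\le2\delta^s s!$ nodes, and each takes time $O(|E|s)$. □

Theorem 5, Corollary 6, Lemma 7, and Corollary 9 together prove Theorem 1.

## 7. Conclusion

The tractability results of [4] follow from three facts: the examples are sparse after a change of coordinates, small models have few shapes, and a constant test can be removed at no cost. The inner workings of a model type matter only for the finer running times. Decision sets and lists can be learned in time $(\delta+1)^s$ up to polynomial factors. We leave open whether a bound of the form $(c\delta)^s$, for a constant $c$, also holds for decision trees or binary decision diagrams.
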